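\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newcommand{\err}{\mathrm{err}}
\newcommand{\kl}{\mathrm{kl}}

\title{A One-Derivative Proof of the Error Bound\\
  for Subspace Voting with Corrupted Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In this paper, we give a short proof of the main theorem of
  Mesterharm, Izmailov, Alexander, and Tsang on majority votes whose
  features are corrupted by an adversary.  The theorem uses $m$ clean
  test instances to bound the error rate under corruption, with slack
  $\epsilon$ and failure probability $\exp(-2m\epsilon^2)$.  Its
  original proof leaves the probabilistic work to Hoeffding's
  inequality.  Our proof cites no result and keeps the same
  constants.  The idea is to bound the failure probability by a
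  polynomial in the unknown expected loss, differentiate it once, and
  use $t(1-t)\leq 1/4$.
\end{abstract}

\section{Introduction} \label{Introduction}

In this paper, we revisit a guarantee for classifiers that are trained
on clean data and then used on instances where a few features have
been overwritten.  Mesterharm, Izmailov, Alexander, and
Tsang~\cite{MIAT19} handle this problem by voting over hypotheses that
each read a small set of features, so that the adversary reaches only
a limited number of votes.  Their main result, Theorem~1
of~\cite{MIAT19}, bounds the error rate under attack in terms of the
fraction of clean test instances that have a small voting margin.

The theorem has a deterministic part and a probabilistic part.  The
first says that a large margin survives a few changed votes, and it
takes one sentence.  The second is the binomial tail bound of
Okamoto~\cite{Oka59} and Hoeffding~\cite{Hoe63}, which the original
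proof quotes.  The theorem contains this tail bound as a special case,
so the second part cannot be avoided, and it is the only part where a
complete proof has real work to save.

The proofs we know that reach the exponent $2m\epsilon^2$ have two
stages.  They first bound the tail by an auxiliary quantity, such as
an exponential moment or an expression in the relative entropy, and
then estimate that quantity with calculus.  Our observation is that
the first stage can be dropped.  The derivative computation that
normally ends the proof works just as well on the tail probability
itself.  This leaves no auxiliary quantity, no parameter to optimize,
and no separate lemma.

There is a large literature on binomial tails.  Mulzer~\cite{Mul18}
surveys five proofs.  Four of them end at the relative entropy bound:
the moment method, the methods of Chv\'atal~\cite{Chv79} and of
Impagliazzo and Kabanets~\cite{IK10}, and an encoding
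argument~\cite{MMR17}.  Each then needs Pinsker's inequality to give
$2m\epsilon^2$.  The fifth, by Steinke and Ullman~\cite{SU17}, loses a
constant factor in the exponent, as does the combinatorial proof of
Kuszmaul~\cite{Kus25}, so these two do not give the theorem at full
strength.  The closest work to ours is the encoding argument, which is
also an instance of Chen's likelihood ratio method~\cite{Che13}.  Our
proof can be read as an infinitesimal form of it, and we compare the
two in Section~\ref{Data-Dependent}.

The ingredients we use are known.  The margin argument is taken
from~\cite{MIAT19}; Hammoudeh and Lowd~\cite{HL23} give a similar
certificate for single instances.  Differentiating the probability of
an event with respect to the bias of the coins is a standard tool in
reliability theory and percolation~\cite[Chapter~2]{Gri99}.  The use
of $t(1-t)\leq 1/4$ inside a derivative comes from the textbook proof
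of Pinsker's inequality~\cite[Lemma~11.6.1]{CT06}.  Our contribution
is the shortcut that results from combining them.  We have not seen it
in print, although an argument this short may be folklore.

\section{Adversarial Voting Problem} \label{problem}

Let $P$ be a distribution on pairs $(x,y)$, where $x\in\mathbb{R}^n$
is an instance and $y\in\{1,\ldots,d\}$ is a label, with $d\geq 2$.
We are given $h$ {\em basic hypotheses}, each of which maps its own
subset of the features to a label.  They are fixed before the test
data is drawn.  The {\em majority vote} outputs a label with the most
votes.  Ties can be broken by any rule, including a random one.

On each trial, a fresh pair $(x,y)$ is drawn from $P$ and the
adversary replaces $x$ by an instance $x'$ that differs from it in at
most $l$ features.  A hypothesis is {\em corrupt} if it reads a
changed feature; every other hypothesis votes on $x'$ as it does on
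$x$.  The adversary can be randomized and can know $(x,y)$, the
hypotheses, and the test data.  The {\em error rate}, written $\err$,
is the probability, given the test data, that the majority vote on
$x'$ is not $y$.

\section{Majority Vote Error Bound} \label{Data-Dependent}

We keep the notation of~\cite{MIAT19}.  Write $s_x[y]$ for the number
of votes that label $y$ receives on instance $x$.  The margin and the
loss are
\[
  \delta(s,y)=s[y]-\max_{y'\neq y}s[y'],
  \qquad
  l_c(s,y)=I\bigl(\delta(s,y)\leq 2c\bigr),
\]
where $I$ is the indicator function.

\begin{theorem}[{\cite[Theorem~1]{MIAT19}}] \label{main}
  Suppose no instance has more than $c$ of its hypotheses corrupted by
  the adversary.  Draw clean test instances
  $(x_1,y_1),\ldots,(x_m,y_m)$ independently from $P$, and let
  $S=\sum_{i=1}^m l_c(s_{x_i},y_i)$.  For every $\epsilon>0$,
  \[
    \Pr\left(\err>S/m+\epsilon\right)\leq\exp(-2m\epsilon^2).
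  \]
\end{theorem}

\begin{proof}
  Let $p=P(\delta(s_x,y)\leq 2c)$ and $q=p-\epsilon$.  Corruption
  moves each label count by at most $c$, so $y$ still wins outright
  whenever the clean margin exceeds $2c$.  Hence $\err\leq p$, and it
  is enough to bound $\Pr(S<mq)$.  This is zero if $q\leq 0$, so
  assume $q>0$.

  Since $S$ is binomial with parameters $m$ and $p$, we have
  $\Pr(S<mq)=F(p)$, where
  \[
    F(t)=\sum_{0\leq j<mq} b_j(t),
    \qquad
    b_j(t)=\binom{m}{j}t^j(1-t)^{m-j}.
  \]
  For $q<t<p$,
  \begin{equation} \label{derivative}
    F'(t)=-\sum_{0\leq j<mq}\frac{mt-j}{t(1-t)}\,b_j(t)
    \;\leq\; -4m(t-q)\,F(t),
  \end{equation}
  because $mt-j>m(t-q)>0$ and $t(1-t)\leq 1/4$.  Therefore
  $F(t)\,e^{2m(t-q)^2}$ is nonincreasing on $[q,p]$, which gives
  $F(p)\,e^{2m\epsilon^2}\leq F(q)\leq 1$.
\end{proof}

Inequality~(\ref{derivative}) shows where the exponent comes from.
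Hold the threshold $q$ fixed and raise the expected loss.  When the
expected loss is $u$ above the threshold, the chance that the test
average falls below the threshold is decaying at a relative rate of at
least $4mu$.  The total decay is
$\int_0^\epsilon 4mu\,du=2m\epsilon^2$.

The same line gives a refinement by the variance, a possibility that
is mentioned without details in~\cite{MIAT19}.  If $0<p\leq 1/2$, then
$t(1-t)\leq p(1-p)$ on $[q,p]$.  Using this in place of $1/4$ lowers
the failure probability to $\exp\bigl(-m\epsilon^2/(2p(1-p))\bigr)$,
another classical binomial bound~\cite{Oka59,Hoe63}.

To compare with earlier proofs, first take $c=0$ and a single
hypothesis with error rate $p$.  Then $\err=p$ and $S$ counts its test
mistakes, so Theorem~\ref{main} becomes the tail bound
$\Pr(S<m(p-\epsilon))\leq\exp(-2m\epsilon^2)$ for an arbitrary
binomial variable.  The citation of Hoeffding in~\cite{MIAT19} thus
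carries the difficulty of the theorem.  Written out, that citation
introduces an exponential moment with a free parameter, applies
Markov's inequality, factors the moment, and optimizes the parameter.
For $0<q<p<1$, the outcome is
\begin{equation} \label{entropy}
  F(p)\leq e^{-m\,\kl(q,p)},
  \qquad
  \kl(q,p)=q\ln\frac{q}{p}+(1-q)\ln\frac{1-q}{1-p},
\end{equation}
and Pinsker's inequality $\kl(q,p)\geq 2(p-q)^2$ still has to be
proved.  A common variant proves Hoeffding's lemma instead, by a
second order estimate on the logarithm of the moment, and optimizes
afterward.

The shortest earlier route we know is the encoding, or likelihood
ratio, argument~\cite[Section~3.4]{Mul18} followed by Pinsker's
inequality.  In our notation it has four steps.
\begin{enumerate}
\item Form the ratio $b_j(p)/b_j(q)$ and show that it increases with
  $j$.
\item Evaluate the formula for this ratio at $j=mq$ and identify the
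  value as $e^{-m\,\kl(q,p)}$.
\item Sum over $j<mq$ and use $F(q)\leq 1$ to get~(\ref{entropy}).
\item Differentiate $\kl(q,t)-2(t-q)^2$ and use $t(1-t)\leq 1/4$.
\end{enumerate}
Our proof runs the computation of step~4 on $F$ and finishes with
$F(q)\leq 1$.  The ratio, the relative entropy, and the intermediate
bound~(\ref{entropy}) never appear, and $p=1$ needs no separate
treatment.  The whole probabilistic argument is about as long as
step~4 alone.

\section{Counting Corrupt Hypotheses} \label{algorithms}

The proof of the main theorem is now complete.  To apply it, one needs
a value of $c$ for a given number $l\leq n$ of corrupt features.  In
this section, we recover the bounds of~\cite{MIAT19} for its three
deterministic ensembles by standard counting arguments.

\subsection{Disjoint Feature Sets}

When the hypotheses read disjoint sets of features, a changed feature
reaches at most one of them.  We can therefore take $c=l$.

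\subsection{All Feature Sets of Size $k$}

When there is one hypothesis for each set of $k$ features, exactly
$\binom{n-l}{k}$ hypotheses avoid a given set of $l$ features.  We can
therefore take
\[
  \frac{c}{h}=1-\binom{n-l}{k}\Big/\binom{n}{k}
  =1-\binom{n-k}{l}\Big/\binom{n}{l}.
\]
No ensemble with $k$ features per hypothesis has a smaller fraction.
The original proof of this fact corrupts features greedily and solves
a recurrence, but a single average is enough.

\begin{theorem}[{\cite[Theorem~2]{MIAT19}}]
  If every hypothesis reads at least $k$ of the $n$ features, then
  some set of $l$ features corrupts at least a
  $1-\binom{n-k}{l}/\binom{n}{l}$ fraction of the hypotheses.
\end{theorem}

\begin{proof}
  A uniformly random set of $l$ features misses a given hypothesis
  with probability at most $\binom{n-k}{l}/\binom{n}{l}$.  The
  expected fraction of hypotheses it misses is at most this number, so
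  some set misses no more than that.
\end{proof}

\subsection{Cyclic Feature Sets}

The modulus method of~\cite{MIAT19} starts with some sets of $k$
features and includes all of their distinct shifts modulo $n$.  Its
guarantee does not require knowing how many distinct shifts a set has.

\begin{theorem}[{\cite[Theorem~3]{MIAT19}}]
  Suppose the hypotheses read $h$ distinct sets of $k$ features, and
  this family of sets is closed under the shift $i\mapsto i+1\bmod n$.
  Then $l$ features corrupt at most $lhk/n$ hypotheses.
\end{theorem}

\begin{proof}
  The shift matches the sets containing feature $i$ with those
  containing feature $i+1\bmod n$.  Hence the $n$ features share the
  $hk$ memberships equally, and each is read by $hk/n$ hypotheses.
\end{proof}

\section{Future Work}

Our proof relies on the loss taking only the values 0 and 1, since
this makes the distribution of $S$ depend on one unknown number.  It
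does not directly cover the real valued losses that arise in
regression.  It also treats one value of $c$ at a time.  As a function
of $c$, the average $S/m$ is an empirical distribution function, so
the one-sided Dvoretzky--Kiefer--Wolfowitz--Massart inequality, in the
form proved by Reeve~\cite{Ree24}, gives the same bound for all $c$
simultaneously.  We do not know whether that stronger statement has a
proof as short as~(\ref{derivative}).

\section{Conclusion}

This paper proves the data dependent bound of~\cite{MIAT19} from first
principles, with its original assumptions and constants.  The margin
argument removes the adversary from the problem, and one derivative of
a binomial sum gives the failure probability.

\begin{thebibliography}{99}

\bibitem{Che13} X.~Chen.
  A likelihood ratio approach for probabilistic inequalities.
  arXiv:1308.4123, 2013.

\bibitem{Chv79} V.~Chv\'atal.
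  The tail of the hypergeometric distribution.
  {\em Discrete Mathematics}, 25(3):285--287, 1979.

\bibitem{CT06} T.~M. Cover and J.~A. Thomas.
  {\em Elements of Information Theory}.
  Wiley, second edition, 2006.

\bibitem{Gri99} G.~Grimmett.
  {\em Percolation}.
  Springer, second edition, 1999.

\bibitem{HL23} Z.~Hammoudeh and D.~Lowd.
  Provable robustness against a union of $\ell_0$ adversarial attacks.
  arXiv:2302.11628, 2023.

\bibitem{Hoe63} W.~Hoeffding.
  Probability inequalities for sums of bounded random variables.
  {\em Journal of the American Statistical Association},
  58(301):13--30, 1963.

\bibitem{IK10} R.~Impagliazzo and V.~Kabanets.
  Constructive proofs of concentration bounds.
  In {\em APPROX/RANDOM}, pages 617--631, 2010.

\bibitem{Kus25} W.~Kuszmaul.
  A simple and combinatorial approach to proving Chernoff bounds and
  their generalizations.
  arXiv:2501.03488, 2025.

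\bibitem{MIAT19} C.~Mesterharm, R.~Izmailov, S.~Alexander, and S.~Tsang.
  Subspace methods that are resistant to a limited number of features
  corrupted by an adversary.
  arXiv:1902.07280, 2019.

\bibitem{MMR17} P.~Morin, W.~Mulzer, and T.~Reddad.
  Encoding arguments.
  {\em ACM Computing Surveys}, 50(3):46:1--46:36, 2017.

\bibitem{Mul18} W.~Mulzer.
  Five proofs of Chernoff's bound with applications.
  arXiv:1801.03365, 2018.

\bibitem{Oka59} M.~Okamoto.
  Some inequalities relating to the partial sum of binomial
  probabilities.
  {\em Annals of the Institute of Statistical Mathematics},
  10:29--35, 1959.

\bibitem{Ree24} H.~W.~J. Reeve.
  A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart
  inequality.
  arXiv:2403.16651, 2024.

\bibitem{SU17} T.~Steinke and J.~Ullman.
  Subgaussian tail bounds via stability arguments.
  arXiv:1701.03493, 2017.

\end{thebibliography}

\end{document}
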